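\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Monotonicity and limits of the dependence in maximum processes\\ of exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M_n$ be the maximum of the first $n$ terms of an exchangeable sequence with continuous marginals. Baz and Pellerey proved that, under an Archimedean copula, the concordance of $(M_n,M_{n+k})$ decreases with $k$ and increases with $n$. For each of these two properties, we give a necessary and sufficient condition on an arbitrary family of continuous distributions for the property to hold in every mixture of i.i.d.\ sequences from that family. For one-parameter families that have interval supports, are ordered in reversed hazard rate and satisfy a monotone ratio condition, we also obtain supermodular comparisons at any number of times. We then find the largest possible distance from the copula of $(M_n,M_{n+k})$ to the comonotone copula, both for exchangeable and for stationary sequences. Finally, we study the limit as $k\to\infty$, which was left open for general exchangeable sequences. We compute it when the tail ratios of the mixed distributions converge, show that it need not exist otherwise, and characterize the copulas that can be such a limit.
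\end{abstract}

\section{Introduction}

Given random variables $(X_n,n\in\mathbb{N})$, which may represent successive loads, losses or temperatures, the maximum process
\[
M_n=\max(X_1,\dots,X_n)
\]
records the largest value observed so far. How much its present value says about a later one is described by the copula $C_{n,n+k}$ of $(M_n,M_{n+k})$, recently studied by Baz and Pellerey~\cite{BP}. For identically distributed variables joined by Archimedean copulas with a fixed generator, their Proposition~3.5 gives the concordance inequalities
\begin{align}
(M_n,M_{n+k})&\succeq_c(M_n,M_{n+k'})&&\text{for all $n$ and all } k\le k',\tag{P1}\label{P1}\\
(M_n,M_{n+k})&\preceq_c(M_{n'},M_{n'+k})&&\text{for all $k$ and all } n\le n',\tag{P2}\label{P2}
\end{align}
and their Proposition~3.10 shows that $C_{n,n+k}$ tends to the copula of $(X_1,X_2)$ as $k\to\infty$. For general exchangeable sequences, their Proposition~3.9 bounds the distance from $C_{n,n+k}$ to the comonotone copula by $k/(n+k)$, and the limit in $k$ is left open.

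Two other lines of work are close to this problem. The first deals with dependence orderings, for order statistics of i.i.d.\ samples~\cite{AGK} and for stochastically monotone Markov chains and trees~\cite{HP,AR}. One step of our arguments comes from~\cite{HP}. In general, however, the maximum process of an exchangeable sequence is Markov only after conditioning on the mixing variable, and conditioning changes the marginal transformations that define the copula. The second line is extreme value theory under dependence, where the limit laws of $M_n$ for exchangeable sequences have been studied by Berman~\cite{Berman} and, through copula diagonals, in~\cite{HHN}. These limit laws concern a single maximum.

Our main result, Proposition~\ref{prop:main}, determines how far \eqref{P1} and \eqref{P2} extend. An exchangeable sequence is a mixture of i.i.d.\ sequences. For an arbitrary family of continuous distribution functions, we characterize when \eqref{P1} holds for all mixtures from the family, and when \eqref{P2} does. Both conditions involve only pairs $F,H$ of members and are stated through the ratio $\log H/\log F$. The Archimedean case is the one in which this ratio is a positive finite constant. Among the new cases, scale mixtures of uniform sequences satisfy both properties, location mixtures whose noise has decreasing failure rate satisfy \eqref{P1}, and equicorrelated Gaussian sequences satisfy \eqref{P2}. For suitably ordered families with monotone ratios, Proposition~\ref{prop:sm} gives supermodular comparisons in every dimension.

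We also improve the asymptotic results of~\cite{BP}. Proposition~\ref{prop:sharp} replaces $k/(n+k)$ by the optimal constant, and shows that a bound smaller than $k/(n+k)$ already follows from stationarity. Proposition~\ref{prop:limit} computes the limit in $k$ under a condition on tail ratios, and Proposition~\ref{prop:all} describes all the limits that exchangeable sequences can produce.

All sequences below are infinite, and every $X_n$ has a continuous distribution function.

\section{Preliminaries}

We write $G_n$ for the distribution function of $M_n$, which is continuous, and $C_{n,m}$ for the copula of $(M_n,M_m)$, $n<m$. By Sklar's theorem~\cite{Nelsen},
\[
C_{n,m}(G_n(x),G_m(y))=P(M_n\le x,M_m\le y).
\]
Inverses are generalized inverses, $G^{-1}(v)=\inf\{x:G(x)\ge v\}$. If $Y$ has a continuous distribution function $G$, then $G(G^{-1}(v))=v$ and the events $\{G(Y)\le v\}$ and $\{Y\le G^{-1}(v)\}$ agree almost surely. Copulas are $1$-Lipschitz in each argument, so their pointwise convergence is uniform.

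\begin{definition}\cite{MS,Nelsen}
Let $\mathbf X$ and $\mathbf Y$ be $d$-dimensional vectors with continuous components and copulas $C$ and $D$. For $d=2$, we write $\mathbf X\preceq_c\mathbf Y$ if $C\le D$. For any $d$, we write $\mathbf X\preceq_{sm}\mathbf Y$ if $\int f\,dC\le\int f\,dD$ for every supermodular $f$ for which the integrals exist.
\end{definition}

Recall that $f$ is supermodular if $f(\mathbf x\vee\mathbf y)+f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)+f(\mathbf y)$. It is enough to test twice continuously differentiable supermodular functions~\cite{DM}, and for $d=2$ the two orders coincide~\cite{Tchen}. We also use the reversed hazard rate order~\cite{MS}: $F\le_{rh}H$ if $H(x)F(y)\le F(x)H(y)$ whenever $x\le y$. It implies $H\le F$.

By de Finetti's theorem~\cite{Aldous}, an exchangeable sequence is conditionally i.i.d.\ given a random distribution function $\bF$, which is the common conditional distribution function of its terms.

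\begin{definition}
An exchangeable sequence is directed by a family $\cF$ of distribution functions if $\bF\in\cF$ almost surely.
\end{definition}

Every exchangeable sequence without ties is directed by a family of continuous distribution functions. The Archimedean sequences of~\cite{BP} are those directed by a family $\{F_0^z:z>0\}$ with $F_0$ continuous. Indeed, if $\phi$ is the generator, one can take $F_0=\exp(-\phi\circ G_1)$ and $\bF=F_0^Z$, where $Z$ has Laplace transform $\phi^{-1}$~\cite{MO}.

\begin{definition}
For continuous distribution functions $F$ and $H$, let $J_{F,H}$ be the open interval on which $\max(F,H)>0$ and $\min(F,H)<1$, and set
\[
\rho_{H/F}(x)=\frac{-\log H(x)}{-\log F(x)}\in[0,\infty],\qquad x\in J_{F,H}.
\]
\end{definition}

The forms $0/0$ and $\infty/\infty$ do not occur, so $\rho_{H/F}=1/\rho_{F/H}$ is a continuous map into $[0,\infty]$. Its monotonicity is used in reliability theory as a notion of relative ageing, see~\cite{HM}. For us it matters because it governs the crossings of powers of distribution functions.

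\begin{proposition}\label{prop:cross}
Let $F,H$ be continuous distribution functions and let $y\le y'$. The following are equivalent:
\begin{itemize}
\item[(a)] $y,y'\in J_{F,H}$ and $\rho_{H/F}(y)>\rho_{H/F}(y')$;
\item[(b)] $H(y')^c>H(y)$ and $F(y')^c<F(y)$ for some $c>0$.
\end{itemize}
In that case $0<F(y)\le F(y')<1$, $H(y')>0$, and $c$ can be taken rational and greater than $1$.
\end{proposition}

\begin{proof}
Both statements force $F(y)>0$ and $F(y')<1$. For (a), this is because $F(y)=0$ would give $\rho_{H/F}(y)=0$, and $F(y')=1$ would give $\rho_{H/F}(y')=\infty$. Put $c_0=\log F(y)/\log F(y')\ge1$. Then (a) says that $H(y')^{c_0}>H(y)$, and (b) says that $H(y')^{c}>H(y)$ for some $c>c_0$. These are equivalent because $c\mapsto H(y')^c$ is continuous and nonincreasing.
\end{proof}

The next inequality is a version with two weights of the classical sign-change argument behind Chebyshev's covariance inequality.

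\begin{proposition}\label{prop:cheb}
Let $\Theta$ be a random element, and let $B,B',w,w'$ be bounded measurable functions with $B,B'\ge0$, $EB(\Theta)=EB'(\Theta)$ and $w'\le w$. Suppose that $w'(\theta_1)\le w(\theta_2)$ whenever $B'(\theta_1)>B(\theta_1)$ and $B'(\theta_2)<B(\theta_2)$. Then $E[w'(\Theta)B'(\Theta)]\le E[w(\Theta)B(\Theta)]$.
\end{proposition}

\begin{proof}
There is a constant $\gamma$ with $w'\le\gamma$ on $\{B'>B\}$ and $w\ge\gamma$ on $\{B'<B\}$. Hence
\[
w'B'-wB\le w'(B'-B)^+-w(B-B')^+\le\gamma(B'-B),
\]
and the last term has mean zero.
\end{proof}

\section{The maximum process of an exchangeable sequence}

Let $n<m$, $u,v\in(0,1)$, $x=G_n^{-1}(u)$ and $y=G_m^{-1}(v)$. Conditioning on $\bF$ gives $G_n=E[\bF^n]$ and
\begin{equation}\label{eq:cop}
C_{n,m}(u,v)=\min\bigl\{v,\;E[\bF(x)^n\bF(y)^{m-n}]\bigr\},
\end{equation}
where the minimum is the first term if $x\ge y$ and the second if $x\le y$. This is the exchangeable case of Proposition~3.1 of~\cite{BP}. We will also use that $G_n^{-1}(u)$ is nondecreasing in $n$.

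\subsection{Mixtures from an arbitrary family}

No ordering, smoothness or common support is assumed in the following result.

\begin{proposition}\label{prop:main}
Let $\cF$ be a family of continuous distribution functions.
\begin{itemize}
\item[(a)] Every sequence directed by $\cF$ satisfies \eqref{P1} if and only if, for all $F,H\in\cF$ and all $y<y'$ in $J_{F,H}$,
\begin{equation}
\rho_{H/F}(y)>\rho_{H/F}(y')\quad\Longrightarrow\quad\frac{H(x)}{H(y')}\le\frac{F(x)}{F(y)}\ \text{ for all }x\le y.\tag{C1}\label{C1}
\end{equation}
\item[(b)] Every sequence directed by $\cF$ satisfies \eqref{P2} if and only if, for all $F,H\in\cF$,
\begin{equation}
|\log\rho_{H/F}|\ \text{ is nondecreasing on }J_{F,H}.\tag{C2}\label{C2}
\end{equation}
\end{itemize}
If \eqref{C1} fails, then for each given $n$ a mixture of two members of $\cF$ violates \eqref{P1}. If \eqref{C2} fails, then for each given $k$ a mixture of two members violates \eqref{P2}.
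\end{proposition}

\begin{proof}
\emph{Sufficiency of \eqref{C1}.} Fix $n<m<m'$ and $u,v\in(0,1)$. Put $x=G_n^{-1}(u)$, $y=G_m^{-1}(v)$ and $y'=G_{m'}^{-1}(v)\ge y$. If $x\ge y$, then $C_{n,m}(u,v)=v\ge C_{n,m'}(u,v)$. If $x<y$, define on $\cF$
\[
B(F)=F(y)^m,\quad B'(F)=F(y')^{m'},\quad w(F)=\Bigl(\frac{F(x)}{F(y)}\Bigr)^n,\quad w'(F)=\Bigl(\frac{F(x)}{F(y')}\Bigr)^n,
\]
with $w(F)=1$ if $F(y)=0$ and $w'(F)=0$ if $F(y')=0$. Then $w'\le w$ and $EB(\bF)=EB'(\bF)=v$. By \eqref{eq:cop},
\[
C_{n,m}(u,v)=E[w(\bF)B(\bF)],\qquad C_{n,m'}(u,v)=E[w'(\bF)B'(\bF)].
\]
Suppose that $B'(H)>B(H)$ and $B'(F)<B(F)$. Proposition~\ref{prop:cross} with $c=m'/m$ gives $\rho_{H/F}(y)>\rho_{H/F}(y')$, so $w'(H)\le w(F)$ by \eqref{C1}. Proposition~\ref{prop:cheb} now yields $C_{n,m'}(u,v)\le C_{n,m}(u,v)$.

\emph{Sufficiency of \eqref{C2}.} Under \eqref{C2}, $\log\rho_{H/F}$ cannot return to zero after leaving it, so by continuity it does not change sign. Thus either $\rho_{H/F}\ge1$ and it is nondecreasing, or $\rho_{H/F}\le1$, which means that $H\ge F$ on $\mathbb R$.

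Fix $k$, $n<n'$ and $u,v\in(0,1)$. Put
\[
x=G_n^{-1}(u)\le x'=G_{n'}^{-1}(u),\qquad y=G_{n+k}^{-1}(v)\le y'=G_{n'+k}^{-1}(v).
\]
Suppose that $H(x')^{n'}>H(x)^n$ and $F(x')^{n'}<F(x)^n$. By Proposition~\ref{prop:cross}, $\rho_{H/F}$ is not nondecreasing, and therefore $F(y)\le H(y)$. Apply Proposition~\ref{prop:cheb} with $B'(F)=F(x)^n$, $B(F)=F(x')^{n'}$ and $w(F)=w'(F)=F(y)^k$. We get
\[
E[\bF(x)^n\bF(y)^k]\le E[\bF(x')^{n'}\bF(y)^k]\le E[\bF(x')^{n'}\bF(y')^k],
\]
and \eqref{eq:cop} gives $C_{n,n+k}(u,v)\le C_{n',n'+k}(u,v)$.

\emph{Mixtures of two members.} Let $F,H\in\cF$ and $y<y'$ satisfy $\rho_{H/F}(y)>\rho_{H/F}(y')$, and take a rational $c>1$ as in Proposition~\ref{prop:cross}. Let $m\to\infty$ along the integers for which $m'=cm$ is an integer. For each such $m$, choose $p,q>0$ with $p+q=1$ and
\[
p\,[F(y)^m-F(y')^{m'}]=q\,[H(y')^{m'}-H(y)^m],
\]
which is possible because both brackets are positive. Consider the sequence with $P(\bF=F)=p$ and $P(\bF=H)=q$. For it, $G_m(y)$ and $G_{m'}(y')$ have a common value $v>0$. Moreover,
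\[
\frac{qH(y)^m}{v}\le\Bigl(\frac{H(y)}{H(y')^c}\Bigr)^m\to0,\qquad\frac{pF(y')^{m'}}{v}\le\Bigl(\frac{F(y')^c}{F(y)}\Bigr)^m\to0,
\]
and consequently
\begin{equation}\label{eq:tilt}
\frac{pF(y)^m}{v}\to1,\qquad\frac{qH(y')^{m'}}{v}\to1.
\end{equation}
Thus, asymptotically, the event $\{M_m\le y\}$ is produced by $F$ alone, and the equally likely event $\{M_{m'}\le y'\}$ by $H$ alone.

\emph{Necessity of \eqref{C1}.} Fix $n$ and $x\le y$, and put $u=G_n(x)$. For the sequences just constructed,
\begin{align*}
\frac{C_{n,m}(u,v)}{v}&=\frac{pF(x)^nF(y)^{m-n}+qH(x)^nH(y)^{m-n}}{v}\to\Bigl(\frac{F(x)}{F(y)}\Bigr)^n,\\
\frac{C_{n,m'}(u,v)}{v}&=\frac{pF(x)^nF(y')^{m'-n}+qH(x)^nH(y')^{m'-n}}{v}\to\Bigl(\frac{H(x)}{H(y')}\Bigr)^n.
\end{align*}
If \eqref{P1} holds for this $n$ and all mixtures of two members, the second limit is at most the first. This is \eqref{C1}.

\emph{Necessity of \eqref{C2}.} Suppose that $|\log\rho_{H/F}(y_0)|>|\log\rho_{H/F}(y_1)|$ with $y_0<y_1$. Exchanging $F$ and $H$ if necessary, we have $\rho_{H/F}(y_0)>r>\max\{1,\rho_{H/F}(y_1)\}$ for some $r$. Replace $y_1$ by the first point after $y_0$ at which $\rho_{H/F}=r$. Then $H<F$ on $[y_0,y_1]$. By uniform continuity, this interval can be split into finitely many intervals $[y,y']$ with
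\[
H(y')<F(y).
\]
On at least one of them, $\rho_{H/F}(y)>\rho_{H/F}(y')$. Use it in the construction above and fix $k$. By \eqref{eq:tilt},
\[
\frac{G_{m-k}(y)}{v}\to F(y)^{-k},\qquad\frac{G_{m'-k}(y')}{v}\to H(y')^{-k}.
\]
Hence $u:=G_{m-k}(y)<G_{m'-k}(y')$ for large $m$, and $x'=G_{m'-k}^{-1}(u)$ satisfies $x'<y'$ and $P(\bF(x')<\bF(y'))>0$. Since $\bF(y')>0$,
\[
C_{m'-k,m'}(u,v)=E[\bF(x')^{m'-k}\bF(y')^k]<v=P(M_{m-k}\le y,M_m\le y)=C_{m-k,m}(u,v).
\]
Thus \eqref{P2} fails.
\end{proof}

For $\cF=\{F_0^z:z>0\}$ every ratio is constant, so both conditions hold trivially and Proposition~3.5 of~\cite{BP} is recovered. The two properties can also hold together outside that class.

\begin{example}
Let $X_i=\Theta U_i$, where the $U_i$ are i.i.d.\ standard uniform and $\Theta>0$ is independent of them. Let $F$ and $H$ be uniform on $[0,a]$ and $[0,b]$, with $a<b$. Then $\rho_{H/F}(x)=1+\log(b/a)/\log(a/x)$ on $(0,a)$ and $\rho_{H/F}=\infty$ on $[a,b)$, so \eqref{C2} holds. The premise of \eqref{C1} can only hold with $F$ and $H$ exchanged and $y<a$. In that case $F(x)/F(y')\le x/y=H(x)/H(y)$ for $0\le x\le y$. Therefore \eqref{P1} and \eqref{P2} hold for every law of $\Theta$. If $\Theta$ is not degenerate the sequence is not Archimedean, since $M_n\to\Theta$, whereas the maximum process of an Archimedean sequence has a nonrandom, possibly infinite, limit.
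\end{example}

\subsection{Mixtures from an ordered family}

When the members of $\cF$ are strictly ordered in reversed hazard rate, the two conditions become opposite to each other.

\begin{corollary}\label{cor:rh}
Let $\cF$ be a family of continuous distribution functions. Suppose that any two distinct members can be labelled $F,H$ so that $F\le_{rh}H$ and $H/F$ is strictly increasing on $\{0<H<1\}$. With this labelling:
\begin{itemize}
\item \eqref{P1} holds for all sequences directed by $\cF$ if and only if every $\rho_{H/F}$ is nonincreasing;
\item \eqref{P2} holds for all sequences directed by $\cF$ if and only if every $\rho_{H/F}$ is nondecreasing.
\end{itemize}
Strictness is needed only for the first ``only if''. If in addition the members have a common support, then both properties hold for all these sequences exactly when $\cF\subseteq\{F_0^z:z>0\}$ for some $F_0$.
\end{corollary}

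\begin{proof}
Since $\rho_{H/F}\ge1$, the second statement is Proposition~\ref{prop:main}(b). If $\rho_{H/F}$ is nonincreasing, the premise of \eqref{C1} can only hold with the given labelling, and then $H(x)/H(y')\le F(x)/F(y')\le F(x)/F(y)$.

Conversely, assume \eqref{C1} and let $\rho_{F/H}(y_0)>\rho_{F/H}(y_1)$ with $y_0<y_1$. By Proposition~\ref{prop:cross}, $0<H<1$ on $[y_0,y_1]$. Bisection gives nested intervals $[y,y']$ that shrink to a point $y^*$ and satisfy $\rho_{F/H}(y)>\rho_{F/H}(y')$. Passing to the limit in \eqref{C1} gives $F(x)/F(y^*)\le H(x)/H(y^*)$ for $x<y^*$, which contradicts strictness.

Finally, with a common support a constant ratio is a finite number $z$, and then $H=F^z$.
\end{proof}

\begin{example}\label{ex:loc}
Let $X_i=Z+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d.\ with continuous distribution function $F$ and $Z$ is independent of them. Put $F_z(x)=F(x-z)$ and $L=-\log F$. For $z<z'$ we have $\rho_{F_{z'}/F_z}(x)=L(x-z')/L(x-z)$, and $F_z\le_{rh}F_{z'}$ if $L$ is convex.

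Suppose first that $L$ is positive and log-convex on $\{F>0\}$. Then $L$ is convex and the ratios are nonincreasing, so \eqref{P1} holds for every law of $Z$. This covers Fr\'echet noise. Since $L=\sum_{j\ge1}(1-F)^j/j$ and sums preserve log-convexity, it also covers every continuous noise with decreasing failure rate, such as exponential or Pareto noise.

Suppose next that $\lambda=F'/F$ is positive, strictly decreasing and log-concave on $\mathbb R$. Then $L(x)=\int_x^\infty\lambda$ is strictly convex and log-concave. The ratios are nondecreasing, so \eqref{P2} holds for every law of $Z$. This covers logistic noise, and also standard normal noise, for which $(\log\lambda)''(x)=-\operatorname{Var}(\varepsilon_1\mid\varepsilon_1\le x)$. In particular, equicorrelated Gaussian sequences satisfy \eqref{P2}. For normal noise the ratios are not constant, so \eqref{P1} fails for some two-valued $Z$.
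\end{example}

For ordered families with monotone ratios one can compare any number of times, in the supermodular order.

\begin{proposition}\label{prop:sm}
Let $\bF=F_Z$, where $Z$ takes values in a Borel set $I\subseteq\mathbb R$. Assume that each $F_z$, $z\in I$, is continuous and is strictly increasing on $\{0<F_z<1\}$, and that $F_z\le_{rh}F_{z'}$ for $z<z'$. Let $n_1<\dots<n_d$ and $n'_1<\dots<n'_d$ satisfy
\[
\frac{n_i}{n_{i+1}}\le\frac{n'_i}{n'_{i+1}},\qquad i=1,\dots,d-1.
\]
Then $(M_{n_1},\dots,M_{n_d})\preceq_{sm}(M_{n'_1},\dots,M_{n'_d})$ in each of the following cases:
\begin{itemize}
\item[(i)] $\rho_{F_{z'}/F_z}$ is nonincreasing for all $z<z'$, and $n'_1\le n_1$;
\item[(ii)] $\rho_{F_{z'}/F_z}$ is nondecreasing for all $z<z'$, and $n'_d\ge n_d$.
\end{itemize}
\end{proposition}

\begin{proof}
We move from one vector of times to the other through real times. For $t>0$ put $G_t=E[F_Z^t]$, $Q_z=F_z^{-1}$ and $h_t(w,z)=G_t(Q_z(w^{1/t}))$. Let $\xi_1,\dots,\xi_d$ be i.i.d.\ standard uniform and independent of $Z$. For $\mathbf t=(t_1,\dots,t_d)$ with $0=t_0<t_1<\dots<t_d$, define
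\[
W_i=\max_{j\le i}\xi_j^{1/(t_j-t_{j-1})},\quad U_i=W_i^{t_i},\quad Y_i=Q_Z(W_i),\quad V_i=G_{t_i}(Y_i)=h_{t_i}(U_i,Z).
\]
Each $U_i$ and each $V_i$ is uniform. For integer times, the distribution function of $\mathbf V^{\mathbf t}=(V_1,\dots,V_d)$ is the copula of $(M_{t_1},\dots,M_{t_d})$. For fixed $i$, the vector of quotients $R_j=W_j/W_i$, $j<i$, is independent of $W_i$, by lack of memory of the exponential variables $-\log\xi_j/(t_j-t_{j-1})$. Let $f$ be a twice continuously differentiable supermodular function on $[0,1]^d$.

\emph{Step 1: changing the quotients of the times.} This step is the Markov chain comparison of~\cite{HP}. With $p_i=t_i/t_{i+1}$,
\[
U_{i+1}=\max\bigl\{U_i^{1/p_i},\,\xi_{i+1}^{1/(1-p_i)}\bigr\},
\]
so the law of $\mathbf U=(U_1,\dots,U_d)$ depends only on $p_1,\dots,p_{d-1}$. Fix $i$. For $j<i$ we have $U_j=R_j^{t_j}U_i^{t_j/t_i}$, and for $j>i+1$ the recursion expresses $U_j$ through $U_{i+1}$. Thus each coordinate is a random nondecreasing function of $U_i$ or of $U_{i+1}$. These random functions are jointly independent of $(U_i,U_{i+1})$, and their joint law does not depend on $p_i$. Hence the mean of a bounded supermodular function of $\mathbf U$ is the mean of a supermodular function of $(U_i,U_{i+1})$ that does not depend on $p_i$. The copula $\min(uv^{1-p_i},v)$ of this pair increases with $p_i$. Therefore $\mathbf U$ increases in the supermodular order with each $p_i$.

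\emph{Step 2: changing one marginal transformation.} Fix $\mathbf t$ and $i$. Let $a\ge t_i$ in case (i) and $0<a\le t_i$ in case (ii), and put $\widetilde V_i=h_a(U_i,Z)$. Writing $\mathbf V_{-i}$ for the other coordinates, we claim that
\begin{equation}\label{eq:one}
Ef(\widetilde V_i,\mathbf V_{-i})\le Ef(V_i,\mathbf V_{-i}).
\end{equation}
The left side minus the right side equals
\[
\int_0^1E\bigl[\partial_if(v,\mathbf V_{-i})\,D_v\bigr]\,dv,\qquad D_v=\ind\{V_i\le v\}-\ind\{\widetilde V_i\le v\}.
\]
Fix $v\in(0,1)$, and note that $g=\partial_if(v,\cdot)$ is bounded and nondecreasing.

For $r\in(0,1]$, let $\kappa_z(y,r)=Q_z(rF_z(y))\le y$ if $F_z(y)>0$, and $\kappa_z(y,r)=y$ otherwise. This is nondecreasing in $y$. It is also nondecreasing in $z$, because it is the $r$-quantile of $x\mapsto F_z(\min(x,y))/F_z(y)$, which is nonincreasing in $z$ by the reversed hazard rate order. We have
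\[
Y_j=\kappa_Z(Y_i,R_j)\quad(j<i),\qquad Y_j=\max\{Y_i,Q_Z(S_j)\}\quad(j>i),
\]
where $S_j=\max_{i<l\le j}\xi_l^{1/(t_l-t_{l-1})}$. The $R_j$ and $S_j$ are jointly independent of $(W_i,Z)$. Integrating them out gives
\[
E[g(\mathbf V_{-i})\mid W_i,Z]=\Gamma(Y_i,Z),
\]
with $\Gamma$ bounded and nondecreasing in both arguments on $\mathbb R\times I$.

Put $y=G_{t_i}^{-1}(v)$ and $\tilde y=G_a^{-1}(v)$. Almost surely, $D_v=\ind\{Y_i\le y\}-\ind\{U_i\le F_Z(\tilde y)^a\}$. This is nonnegative when $Y_i\le y$ and nonpositive otherwise, so
\begin{equation}\label{eq:gamma}
E[g(\mathbf V_{-i})D_v]\le E[\Gamma(y,Z)D_v]=E\bigl[\Gamma(y,Z)\{F_Z(y)^{t_i}-F_Z(\tilde y)^a\}\bigr].
\end{equation}
The expression in braces has mean zero. Suppose that it is positive at $z_1$ and negative at $z_2$. In case (i), $y\le\tilde y$ and Proposition~\ref{prop:cross} gives $\rho_{F_{z_2}/F_{z_1}}(y)>\rho_{F_{z_2}/F_{z_1}}(\tilde y)$. In case (ii), $\tilde y\le y$ and it gives $\rho_{F_{z_1}/F_{z_2}}(\tilde y)>\rho_{F_{z_1}/F_{z_2}}(y)$. In either case the assumed monotonicity excludes $z_2<z_1$, so $\Gamma(y,z_1)\le\Gamma(y,z_2)$. By Proposition~\ref{prop:cheb}, the right side of \eqref{eq:gamma} is nonpositive. This proves \eqref{eq:one}.

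\emph{Step 3: interpolation.} Since $n'_i/n_i$ is nonincreasing in $i$, we have $n'_i\le n_i$ for all $i$ in case (i), and $n'_i\ge n_i$ for all $i$ in case (ii). For $l=0,\dots,N$ put $t^l_i=n_i^{1-l/N}(n'_i)^{l/N}$. Let $\mathbf a=\mathbf t^{l-1}$ and $\mathbf t=\mathbf t^l$, and put $\widetilde V_i=h_{a_i}(U_i,Z)$, with $\mathbf U$ built from $\mathbf t$. Since $a_i/a_{i+1}\le t_i/t_{i+1}$, Step~1 applied conditionally on $Z$ gives $Ef(\mathbf V^{\mathbf a})\le Ef(\widetilde{\mathbf V})$. By Taylor's formula, with $\mathbf V=\mathbf V^{\mathbf t}$ and a constant $c_f$ depending only on $f$,
\[
f(\widetilde{\mathbf V})-f(\mathbf V)\le\sum_i\bigl[f(\widetilde V_i,\mathbf V_{-i})-f(\mathbf V)\bigr]+c_f\sum_i(\widetilde V_i-V_i)^2.
\]
Use \eqref{eq:one} and sum over $l$. With $U$ uniform and independent of $Z$,
\begin{equation}\label{eq:qv}
Ef(\mathbf V^{\mathbf n})-Ef(\mathbf V^{\mathbf n'})\le c_f\sum_{i=1}^dE\sum_{l=1}^N\bigl(h_{t_i^l}(U,Z)-h_{t_i^{l-1}}(U,Z)\bigr)^2.
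\end{equation}
For fixed $w\in(0,1)$ and $z$, the map $t\mapsto Q_z(w^{1/t})$ is continuous and nondecreasing. Also, $|G_t(x)-G_s(x)|\le|\log(t/s)|$, because $|b\log b|\le1$ on $[0,1]$. Hence $t\mapsto h_t(w,z)$ is continuous and $h_t(w,z)+\log t$ is nondecreasing. The total variation of $h_t(w,z)$ between $n_i$ and $n'_i$ is thus at most $1+2|\log(n'_i/n_i)|$. The inner sums in \eqref{eq:qv} are therefore uniformly bounded and tend to zero as $N\to\infty$. Dominated convergence completes the proof.
\end{proof}

The two classes in Example~\ref{ex:loc} fall under cases (i) and (ii), respectively. Archimedean sequences, transformed to have uniform marginals, fall under both.

\subsection{Asymptotic results}

We now return to general sequences, for which $\bF$ may have atoms. The first result gives the exact worst-case rate at which $C_{n,n+k}$ approaches the comonotone copula.

\begin{proposition}\label{prop:sharp}
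For $n,k\in\mathbb N$, put
\[
\Delta_{n,k}=\sup_{u,v\in[0,1]}\{\min(u,v)-C_{n,n+k}(u,v)\},\qquad\eta=\frac{k}{n+k}\Bigl(\frac{n}{n+k}\Bigr)^{n/k}.
\]
Then $\Delta_{n,k}\le\eta/(1+\eta)$ for exchangeable sequences, and $\Delta_{n,k}\le k/(n+2k)$ for strictly stationary sequences. For all $n$ and $k$, each bound is attained in its class.
\end{proposition}

\begin{proof}
Let $m=n+k$, $x=G_n^{-1}(u)$, $y=G_m^{-1}(v)$ and $C=C_{n,m}(u,v)$. If $x\ge y$ then $C=v$, so assume $x<y$.

In the exchangeable case, put $b=\bF(y)$ and $\theta=(\bF(x)/b)^n$, with $\theta=0$ if $b=0$. Since $\eta=\max_{0\le s\le1}s^n(1-s^k)$,
\[
u-C=E[\theta b^n(1-b^k)]\le\eta E\theta,\qquad v-C=E[(1-\theta)b^m]\le1-E\theta.
\]
The smaller of these two bounds is at most $\eta/(1+\eta)$. For equality, let $s=(n/m)^{1/k}$. With probability $1/(1+\eta)$, let $\bF$ spread mass $s$ uniformly on $[0,1]$ and mass $1-s$ uniformly on $[2,3]$. Otherwise, let $\bF$ be uniform on $[1,2]$. At $u=G_n(1)$ and $v=G_m(2)$ we get $u-C=v-C=\eta/(1+\eta)$.

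In the stationary case, put $\pi_j=P(M_{j-1}\le y<X_j)$, with $M_0=-\infty$. Dropping the condition on $X_1$ and shifting shows that $\pi_{j+1}\le\pi_j$, a classical property of first entrance times (compare~\cite{Kac}). Hence
\[
u-C\le P(M_n\le y<M_m)=\sum_{j=n+1}^m\pi_j\le\frac km\sum_{j=1}^m\pi_j=\frac km(1-v).
\]
Also $v-C\le v$, and the smaller of these two bounds is at most $k/(m+k)$. For equality, repeat periodically a word made of $m-1$ zeros, then one $2$, then $k$ ones. Shift it uniformly at random over its period $m+k$, and add i.i.d.\ standard uniform variables to its terms. Then $G_n(1)=G_m(2)=k/(m+k)$. Moreover, $P(M_n\le1,M_m\le2)=0$, because every window of length $m$ that starts at a zero contains the $2$.
\end{proof}

For $n=k=1$, the bound $1/2$ of~\cite{BP} becomes $1/5$ under exchangeability and $1/3$ under stationarity. When $k/n\to0$, the optimal exchangeable constant is asymptotic to $k/(en)$.

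We turn to the limit in $k$ for an exchangeable sequence. Let $\omega=\sup\{x:\bF(x)<1\}\le\infty$. Let $T$ be a standard exponential variable independent of the sequence, and put
\[
x_m=\bF^{-1}(e^{-T/m}),\qquad V_m=G_m(x_m).
\]
The pair $(M_n,x_m)$ has the law of $(M_n,M'_m)$, where $M'_m=\max(X_{n+1},\dots,X_{n+m})$. A given one of $m+1$ exchangeable variables strictly exceeds the others with probability at most $1/(m+1)$. So each of $M_m$ and $M'_m$ differs from $M_{n+m}$ with probability at most $n/(m+1)$, and
\begin{equation}\label{eq:dec}
\bigl|C_{n,m}(u,v)-P(G_n(M_n)\le u,V_m\le v)\bigr|\le\frac{2n}{m+1}.
\end{equation}

\begin{proposition}\label{prop:limit}
Consider an exchangeable sequence. Let $\bF'$ be a copy of $\bF$, independent of the sequence and of $T$, with right endpoint $\omega'$. Assume that, almost surely on $\{\omega'=\omega\}$, the limit
\[
\tau=\lim_{x\uparrow\omega}\frac{1-\bF'(x)}{1-\bF(x)}
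\]
exists in $[0,\infty]$. Set $\tau=0$ on $\{\omega'<\omega\}$ and $\tau=\infty$ on $\{\omega'>\omega\}$. Then
\[
V_\infty=E[e^{-T\tau}\mid\bF,T]
\]
is standard uniform and, for every $n$, $C_{n,n+k}$ converges uniformly to the copula of $(M_n,V_\infty)$ as $k\to\infty$.
\end{proposition}

\begin{proof}
We have $V_m=E[\bF'(x_m)^m\mid\bF,T]$, and each $V_m$ is uniform. By dominated convergence and \eqref{eq:dec}, it is enough to show that $\bF'(x_m)^m\to e^{-T\tau}$ almost surely. Note that $x_m\uparrow\omega$. If $\omega'<\omega$, then eventually $\bF'(x_m)=1$. If $\omega'>\omega$, then $\bF'(x_m)\le\bF'(\omega)<1$.

It remains to treat the event $\{\omega'=\omega\}$. Since $E\bF=G_1$ is continuous, $\bF$ is almost surely continuous at any fixed point. The common value of $\omega$ and $\omega'$ is almost surely one of the countably many atoms of the law of $\omega$. So on this event $\bF$ has no jump at $\omega$, and $x_m<\omega$. By independence, $\bF'$ is almost surely continuous at every $x_m$. From $\bF(x_m-)\le e^{-T/m}\le\bF(x_m)$ we get
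\[
\frac{1-\bF'(x_m-)}{1-\bF(x_m-)}\le\frac{1-\bF'(x_m)}{1-e^{-T/m}}\le\frac{1-\bF'(x_m)}{1-\bF(x_m)}.
\]
Both bounds tend to $\tau$. Hence $m(1-\bF'(x_m))\to T\tau$, which gives the claim.
\end{proof}

The assumption holds whenever the law of $\omega$ has no atoms. It also holds under \eqref{C2} and in both cases of Proposition~\ref{prop:sm}, since the ratios $\rho$ are then monotone.

\begin{example}
For an Archimedean sequence, $\tau=Z'/Z$ and $V_\infty=\phi^{-1}(T/Z)$. The limit is $E[e^{-Z\phi(u)}e^{-Z\phi(v)}]$, which is the copula of $(X_1,X_2)$, as found in~\cite{BP}. Other models behave differently. For an equicorrelated Gaussian sequence with correlation $r\in(0,1)$ and common factor $Z$, we have $\tau=0$ if $Z'<Z$ and $\tau=\infty$ if $Z'>Z$. The limit is the copula of $(M_n,Z)$, which for $n=1$ is Gaussian with parameter $\sqrt r$. For the location model with Pareto noise, $\tau=1$ and the limit is the independence copula, whatever the law of $Z$.
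\end{example}

Without an assumption on the tails, the limit may not exist.

\begin{example}
Let $\bF$ be equally likely to be $F_+$ or $F_-$, two continuous distribution functions with
\[
-\log F_\pm(j)=\exp\{-j^2\pm(-1)^jj/2\},\qquad j\in\mathbb N.
\]
Such functions exist because the right side decreases to zero. Put $m_j=\lfloor e^{j^2}\rfloor$. Along even $j$ we have $F_+(j)^{m_j}\to0$ and $F_-(j)^{m_j}\to1$, and along odd $j$ the limits are exchanged. Hence $G_{m_j}(j)\to1/2$, and $C_{n,m_j}(G_n(1),1/2)$ tends to $F_-(1)^n/2$ along even $j$ and to $F_+(1)^n/2$ along odd $j$. These values differ, so $C_{n,n+k}$ does not converge for any $n$.
\end{example}

Our last result identifies all possible limits. For $(U,V)$ distributed according to a copula $C$, let $K_v$ be the conditional law of $U$ given $V=v$, and let $\beta_C(v)$ be the largest point of the support of $K_v$.

\begin{proposition}\label{prop:all}
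Fix $n\in\mathbb N$. For a bivariate copula $C$, the following are equivalent:
\begin{itemize}
\item[(a)] $C=\lim_{k\to\infty}C_{n,n+k}$ for some exchangeable sequence;
\item[(b)] $C$ is a subsequential limit of $(C_{n,n+k},k\in\mathbb N)$ for some exchangeable sequence;
\item[(c)] $\beta_C$ agrees almost everywhere with a nondecreasing function.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly (a) implies (b).

\emph{(b) implies (c).} If $G_n=E[\bF^n]$ is constant on an interval, so is $G_1$. Thus the variables $G_n(X_i)$ have a continuous law, and replacing $X_i$ by $G_n(X_i)$ does not change the copulas. We may therefore assume that $M_n$ is uniform and that $\bF$ lies in the compact metric space of distributions on $[0,1]$. Along a further subsequence, $(\bF,V_m)$ converges in law to a pair $(\bF,V)$ with $V$ uniform. Then
\[
E[g(\bF)\ind\{V_m\le v\}]\to E[g(\bF)\ind\{V\le v\}]
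\]
for continuous $g$. Since the law of $\bF$ is fixed, approximation in $L^1$ extends this to bounded measurable $g$. By \eqref{eq:dec}, $C(u,v)=E[\bF(u)^n\ind\{V\le v\}]$, that is,
\begin{equation}\label{eq:kernel}
K_V((u,1])=E[1-\bF(u)^n\mid V].
\end{equation}
On $\{\omega\le a\}$ we have $V_m\le G_m(a)$, and $G_m(a)\to P(\omega\le a)$. Hence $\{\omega\le a\}\subseteq\{V\le P(\omega\le a)\}$ almost surely. The two events have the same probability, so they agree almost surely. Taking all rational $a$ gives $\omega=q(V)$, where $q$ is the quantile function of $\omega$. Now $1-\bF(u)^n>0$ exactly when $u<\omega$. By \eqref{eq:kernel}, almost surely and for all rational $u$, $K_V((u,1])>0$ exactly when $u<q(V)$. So $\beta_C=q$ almost everywhere.

\emph{(c) implies (a).} Let $\beta$ be a nondecreasing version of $\beta_C$. We will write each $K_v$ as a mixture of laws whose upper tails reveal $v$. This requires work only where $\beta$ is constant.

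Let $I$ be one of the countably many maximal nondegenerate intervals on which $\beta$ is constant, say equal to $b$. Since $P(U=b)=0$, for almost every $v\in I$ the law $K_v$ is concentrated on $[0,b)$ and gives positive mass to every interval $(x,b)$. We can therefore choose recursively $a_1<a_2<\dots$ increasing to $b$, and $\delta_j>0$ with $\delta_1\le1/4$ and $\delta_{j+1}\le\delta_j/2$, such that
\[
\{v\in I:K_v((a_j,a_{j+1}])<\delta_j\}
\]
has Lebesgue measure at most $2^{-j}$. By the Borel--Cantelli lemma, for almost every $v\in I$ there is a least $j(v)$ such that $K_v((a_j,a_{j+1}])\ge\delta_j$ for all $j\ge j(v)$. Define
\[
\mu_v=\sum_{j\ge j(v)}\delta_{\lceil(2-v)j\rceil}\,K_v\bigl(\,\cdot\mid(a_j,a_{j+1}]\bigr).
\]
The indices $\lceil(2-v)j\rceil$ are at least $j$ and strictly increasing in $j$. Hence $\mu_v\le K_v$, and the total mass $s_v$ of $\mu_v$ is at most $1/2$. For $a_j\le x<a_{j+1}$ and $j\ge j(v)$,
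\[
\delta_{\lceil(2-v)(j+1)\rceil}\le\mu_v((x,b))\le2\delta_{\lceil(2-v)j\rceil}.
\]
If $v'<v$, then $\lceil(2-v')j\rceil-\lceil(2-v)(j+1)\rceil\to\infty$. Consequently,
\begin{equation}\label{eq:thin}
\lim_{x\uparrow b}\frac{\mu_{v'}((x,b))}{\mu_v((x,b))}=0.
\end{equation}

Now draw a uniform variable $V$. If $V$ lies in none of the intervals $I$, let $\mathbf H$ be the distribution function of $K_V$. Otherwise, draw $U^*$ from $(K_V-\mu_V)/(1-s_V)$, and let $\mathbf H$ be the distribution function of $\mu_V$ plus a point mass $1-s_V$ at $U^*$. Given these choices, let the $X_i$ be i.i.d.\ with distribution function $\bF=\mathbf H^{1/n}$. Then
\[
P(M_n\le u\mid V)=E[\mathbf H(u)\mid V]=K_V([0,u]),
\]
so $(M_n,V)$ has distribution function $C$. In particular, $\mathbf H$ and $\bF$ are almost surely continuous at each fixed point, and the $X_i$ have a continuous law.

The right endpoint of $\bF$ is $\omega=\beta(V)$. If $V\in I$, then $U^*<b$, and so $1-\bF(x)\sim\mu_V((x,b))/n$ as $x\uparrow b$. Take an independent copy $(V',\bF')$. If $V'<V$, then either $\omega'<\omega$, or $V$ and $V'$ lie in the same interval $I$ and \eqref{eq:thin} applies. In both cases $\tau=0$. Symmetrically, $\tau=\infty$ if $V'>V$. Proposition~\ref{prop:limit} thus applies with $V_\infty=V$, and $C_{n,n+k}\to C$.
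\end{proof}

For any copula $C$ and $0<\varepsilon\le1$, the copula $(1-\varepsilon)C(u,v)+\varepsilon uv$ has $\beta\equiv1$. The possible limits are therefore dense in the set of all copulas, and they include asymmetric and negatively dependent ones. The countermonotone copula, for which $\beta(v)=1-v$, is never a limit.

\section{Conclusion and open problems}

For mixtures from a family of continuous distributions, the two monotonicity properties of~\cite{BP} hold for all mixing laws exactly under the pairwise conditions \eqref{C1} and \eqref{C2}. Among strictly ordered families with a common support, in the sense of Corollary~\ref{cor:rh}, only those that give Archimedean sequences satisfy both. We have also obtained the optimal worst-case rate of convergence to the comonotone copula, and the set of all limits as the gap between the two times grows.

Some questions remain. Proposition~\ref{prop:main} does not decide whether one particular mixture is monotone when the condition on its family fails. The tail condition of Proposition~\ref{prop:limit} is only shown to be sufficient for convergence. Finally, it would be interesting to know whether \eqref{C1} and \eqref{C2} alone imply supermodular comparisons at three or more times.

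\end{document}
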